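# Finite-Time Convergence of Distributed Priority-Based Load Shedding by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Aghajan, Jimenez-Aparicio, Ropp, and Poveda for priority-based load shedding over time-varying networks. The original proof, like the usual analyses of distributed subgradient methods, first shows that the regions reach consensus and then studies their average. We replace both stages with one inequality, which bounds the total state of every set of regions and is proved by induction on time. No consensus lemma, product of stochastic matrices, a priori bound on the trajectory, or Robbins–Siegmund theorem is used. The argument covers all vanishing, non-summable step sizes and needs no convergence rate for the estimates of the power loss.

## I. INTRODUCTION

When a power grid loses generation, enough demand must be disconnected to restore the balance, beginning with the least critical loads. If each region knows only its own loads, the criticality level at which to stop has to be found through communication. Aghajan, Jimenez-Aparicio, Ropp, and Poveda [1] compute this level with a distributed root-finding recursion followed by local rounding. Their main result [1, Theorem 1] states that the rounded values become exact after finitely many steps, even when the communication links change over time. This paper gives a simpler proof of that result.

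### A. Literature Review

The proof in [1] imports a consensus estimate [1, Lemma 4] and shows that the network average is bounded [1, Lemma 5]. It then applies the Robbins–Siegmund theorem [2] to a quadratic Lyapunov function and identifies the limit along a subsequence. Three more lemmas relate that limit to the optimal threshold. We know of no other proof of the theorem.

When the loss estimates are constant, the recursion is a distributed gradient method of the type studied in [3]. The closest general analysis is that of Wang and Ren [4], who showed that the step sizes of such methods need not be square summable. They too quote a consensus lemma and then follow the average. The analysis of distributed quantile computation over a fixed noisy network in [5] has the same two stages.

Our technique comes from a different line of work. Bounding the mass of every set by a concave function of its size is the idea behind the Lovász–Simonovits analysis of random walks [6]. Invariants over all sets of nodes were used to prove stability of load balancing by Anshelevich, Kempe, and Kleinberg [7]; see also [8]. In consensus theory, [9] argues through the times at which a cut is crossed, and [10] uses weighted partial sums of the sorted states. The independent random rounding used below is a standard device.

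### B. Contributions

We construct a bound over sets of regions that decreases with the accumulated step size and reaches zero in finite time. Communication preserves the bound for proper subsets, and the root-finding term preserves it for the whole network. For singletons, the bound confines each region's state, which is all that the rounding step requires. Agreement among the regions therefore never has to be proved separately. The proof invokes no result from [1] or elsewhere.

### C. Organization

Section II describes the model. Section III recalls the algorithm and states the theorem, Section IV proves it, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notation

We write $[n]=\{1,\dots,n\}$, and $|S|$ for the size of a set $S$. Time takes the values $t=0,1,2,\dots$. A matrix is *doubly stochastic* if its entries are nonnegative and each row and column sums to one. A minimum over the empty set is $+\infty$.

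### B. The Load-Shedding Problem

The model is that of [1]. Each load $\ell$ in a finite set $\mathcal L$ has a nonnegative demand, also written $\ell$, and a criticality value $C(\ell)\in[0,1]$. After a power loss $\mathbb P$, loads are to be shed in increasing order of criticality until their total demand is at least $\mathbb P$.

### C. Distributed Priority-Based Load Shedding

The loads are partitioned into sets $\mathcal L_1,\dots,\mathcal L_n$, one for each region. At time $t$, the regions communicate over an undirected graph $([n],E(t))$, and region $j$ holds an estimate $p_j(t)$ of its share of the loss.

**Assumption 1 (Network).** For some integer $B\ge1$, the edges in $\bigcup_{\tau=kB+1}^{(k+1)B}E(\tau)$ form a connected graph on $[n]$ for every $k\ge1$.

**Assumption 2 (Estimates).** Each sequence $p_j(t)$ is bounded, and $\sum_j p_j(t)\to\mathbb P$.

## III. MAIN RESULTS

### A. Cumulative Criticality Functions

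Following [1], the *cumulative criticality function* is
$$f(z)=\sum_{\ell\in\mathcal L:\,C(\ell)\le z}\ell ,$$
and the optimal threshold $z^*$ is defined by
$$f(z^*)\ge\mathbb P,\qquad f(z)<\mathbb P\quad\text{for all } z<z^*. \tag{1}$$

Fix $c>0$ such that any two distinct criticality values differ by at least $c$. With the ramp $\mathbf w_c(z)=\min\{1,\max\{0,1+z/c\}\}$, the local and global *surrogates* are
$$\hat f_j(z)=\sum_{\ell\in\mathcal L_j}\ell\,\mathbf w_c\big(z-C(\ell)\big),\qquad \hat f=\sum_{j=1}^n\hat f_j .$$
These functions are bounded and nondecreasing.

### B. The Distributed Load-Shedding Algorithm

Starting from any $x(0)\in\mathbb R^n$, Algorithm 1 of [1] computes
$$x(t+1)=W(t)x(t)-\eta(t)y(t), \tag{2}$$
where
$$y_j(t)=\hat f_j(x_j(t))-p_j(t). \tag{3}$$
Region $j$ then rounds its state up to one of its own criticality values:
$$\zeta_j(t)=\min_{\ell\in\mathcal L_j:\,C(\ell)\ge x_j(t)}C(\ell). \tag{4}$$
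The sign in (2) is that of [1, Eq. (10)] and of the analysis there. The plus sign in the pseudocode of [1] is a misprint.

The theorem in [1] asserts that suitable matrices $W(t)=[w_{ij}(t)]$ and step sizes $\eta(t)$ exist. We show that every choice of the following kind works.

**Definition 1.** The sequences $\{W(t)\}$ and $\{\eta(t)\}$ are *admissible* if:

(a) Each $W(t)$ is doubly stochastic.

(b) For some fixed $\gamma\in(0,1]$, we have $w_{ij}(t)\ge\gamma$ when $i=j$ or $(i,j)\in E(t)$, and $w_{ij}(t)=0$ otherwise.

(c) The step sizes satisfy $\eta(t)\ge0$, $\eta(t)\to0$, and $\sum_t\eta(t)=\infty$.

Admissible sequences always exist and can be computed locally. For example, take $\eta(t)=1/(t+1)$ and the Metropolis weights, as in [1]. These weights are $w_{ij}(t)=1/(1+\max\{d_i(t),d_j(t)\})$ on the edges, where $d_i(t)$ is the degree of $i$, with the diagonal completing each row sum to one. The resulting matrices are symmetric and satisfy (a) and (b) with $\gamma=1/n$.

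**Theorem 1.** *Suppose that $f(z^*)>\mathbb P$ and that Assumptions 1 and 2 hold. Then $\hat f(\hat z)=\mathbb P$ has a unique solution $\hat z$. For all admissible $\{W(t)\}$ and $\{\eta(t)\}$ and every $x(0)\in\mathbb R^n$, there is a finite $T$ such that*
$$\zeta_j(t)=\min_{\ell\in\mathcal L_j:\,C(\ell)\ge\hat z}C(\ell)\qquad\text{for all } j\in[n],\ t\ge T. \tag{5}$$
*Moreover, $\min_j\zeta_j(t)=z^*$ for $t\ge T$, and $x_j(t)\to\hat z$ for every $j$.*

**Remark 1.** Theorem 1 contains [1, Theorem 1]. The network assumption is the same, and the weights and step sizes chosen there are admissible. We drop the rate condition $|\sum_jp_j(t)-\mathbb P|\le\theta\eta(t)$ of [1, Assumption 3] and, as in [4], the condition $\sum_t\eta(t)^2<\infty$. The individual estimates $p_j(t)$ need not converge.

## IV. ANALYSIS AND PROOFS

We first prove a one-sided bound for the recursion (2) with an arbitrary bounded input $y$. The theorem follows by applying it to $x$ and to $-x$.

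### A. Generalized Formulation

**Proposition 1.** *Let Assumption 1 hold, and let $x(t)$ satisfy (2) with admissible $\{W(t)\}$ and $\{\eta(t)\}$ and with $\sum_j|y_j(t)|\le M$ for all $t$. Suppose there are $a\in\mathbb R$ and $\delta>0$ such that, for all large $t$,*
$$\min_jx_j(t)\ge a\quad\Longrightarrow\quad\sum_jy_j(t)\ge\delta. \tag{6}$$
*Then, for every $b>a$, we have $\max_jx_j(t)<b$ for all large $t$.*

The idea is that one averaging step turns the total state of a set into the expected total state of a random set with the same mean size. If an edge leaves the set, that size has positive variance, which a quadratic term converts into a fixed gain.

*Proof.* Let $\epsilon=(b-a)/(2n)$, and for $S\subseteq[n]$ define
$$V_t(S)=\sum_{j\in S}\big(x_j(t)-b\big)+\epsilon|S|^2 .$$
Choose $t_0\ge1$ such that, for all $t\ge t_0$, condition (6) holds and
$$2B(M+\delta)\,\eta(t)\le\epsilon\gamma^2. \tag{7}$$
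We claim that there is a constant $K$ such that, for all $t\ge t_0$ and all $S\subseteq[n]$,
$$V_t(S)\le\beta(t):=\max\Big\{0,\;K-\delta\sum_{r=t_0}^{t-1}\eta(r)\Big\}. \tag{8}$$
The claim proves the proposition: $\beta(t)=0$ for large $t$, and then $S=\{j\}$ gives $x_j(t)\le b-\epsilon$.

Take $K$ large enough that (8) holds at the finitely many times $t_0\le t<t_0+2B$. Now let $t\ge t_0+2B$, and assume (8) for all sets at times $t_0,\dots,t-1$. Since $V_t(\emptyset)=0$, we may assume that $S\neq\emptyset$.

For $t-2B\le s<t$, write $\Delta_s=\sum_{r=s}^{t-1}\eta(r)$. By (7) and the definition of $\beta$,
$$\beta(s)-\epsilon\gamma^2+M\Delta_s\;\le\;\beta(s)-\delta\Delta_s\;\le\;\beta(t). \tag{9}$$
It therefore suffices to bound $V_t(S)$ by one of the first two expressions in (9), for some such $s$.

*Case 1: $S=[n]$.* Take $s=t-1$. The columns of $W(s)$ sum to one, so
$$V_t([n])=V_s([n])-\Delta_s\sum_jy_j(s).$$
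If every $x_j(s)$ is at least $a$, then (6) gives $V_t([n])\le\beta(s)-\delta\Delta_s$. Otherwise $x_i(s)<a=b-2n\epsilon$ for some $i$, and
$$V_s([n])=V_s([n]\setminus\{i\})+x_i(s)-b+(2n-1)\epsilon\le\beta(s)-\epsilon .$$
Since $\gamma\le1$, this gives $V_t([n])\le\beta(s)-\epsilon\gamma^2+M\Delta_s$.

*Case 2: $S\ne[n]$.* Let $s<t$ be the last time at which an edge of $E(s)$ joins $S$ to its complement. The times $t-2B,\dots,t-1$ contain a full block from Assumption 1, so $s$ exists and $s\ge t-2B$. Put
$$q_i=\sum_{j\in S}w_{ji}(s),\qquad i\in[n].$$
Double stochasticity gives $q_i\in[0,1]$ and $\sum_iq_i=|S|$.

At the times $r$ with $s<r<t$, no edge leaves $S$, so multiplication by $W(r)$ preserves the sum of the coordinates in $S$. Summing (2) over $S$ at times $s,\dots,t-1$ therefore gives
$$V_t(S)\le\sum_{i=1}^nq_i\big(x_i(s)-b\big)+\epsilon|S|^2+M\Delta_s. \tag{10}$$

Let $R\subseteq[n]$ contain each $i$ independently with probability $q_i$. Then $|R|$ has mean $|S|$ and variance $\sum_iq_i(1-q_i)$. Taking the expectation of the induction hypothesis $V_s(R)\le\beta(s)$ yields
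$$\sum_{i=1}^nq_i\big(x_i(s)-b\big)+\epsilon|S|^2+\epsilon\sum_{i=1}^nq_i(1-q_i)\le\beta(s). \tag{11}$$

Some edge of $E(s)$ joins a region $j\in S$ to a region $k\notin S$. For this edge, $q_k\ge w_{jk}(s)\ge\gamma$ and $1-q_k\ge w_{kk}(s)\ge\gamma$. The last sum in (11) is thus at least $\gamma^2$, and (10) gives
$$V_t(S)\le\beta(s)-\epsilon\gamma^2+M\Delta_s .$$

In both cases (9) shows that $V_t(S)\le\beta(t)$, which closes the induction. ∎

### B. Proof of Theorem 1

We first locate $\hat z$. By (1), the step function $f$ jumps at $z^*$, so $z^*$ is a criticality value. Every other criticality value is then at most $z^*-c$ or at least $z^*+c$. On $[z^*-c,z^*]$, the ramps of the former equal one and the ramps of the latter vanish. Hence $\hat f$ is affine on this interval, with
$$\hat f(z^*-c)=f(z^*-c)<\mathbb P<f(z^*)=\hat f(z^*).$$
Since $\hat f$ is nondecreasing, it takes the value $\mathbb P$ at exactly one point $\hat z$. This point lies in the open interval $I=(z^*-c,z^*)$, which contains no criticality value.

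Next we apply Proposition 1 to the input (3), which is bounded because $\hat f_j$ and $p_j$ are. Given $b>\hat z$, choose $a\in(\hat z,b)$ and let $\delta=(\hat f(a)-\mathbb P)/2>0$. If $t$ is large and $\min_jx_j(t)\ge a$, then monotonicity and Assumption 2 give
$$\sum_jy_j(t)\ge\hat f(a)-\sum_jp_j(t)\ge\delta .$$
Thus (6) holds, and $\max_jx_j(t)<b$ for all large $t$.

Given $b<\hat z$, choose $a\in(b,\hat z)$ and let $\delta=(\mathbb P-\hat f(a))/2>0$. The pair $(-x,-y)$ also satisfies (2), and in the same way it satisfies (6) at the level $-a$. Since $-b>-a$, Proposition 1 gives $\min_jx_j(t)>b$ for all large $t$.

Therefore $x_j(t)\to\hat z$ for every $j$, and all states lie in $I$ from some time $T$ on. For $t\ge T$ and every load $\ell$,
$$C(\ell)\ge x_j(t)\iff C(\ell)\ge z^*\iff C(\ell)\ge\hat z .$$
Substituting in (4) proves (5). Since $z^*$ is the criticality value of a load in some region, we also have $\min_j\zeta_j(t)=z^*$. ∎

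**Remark 2.** The condition $\eta(t)\to0$ was used only to obtain (7), and (5) requires only the two levels $b=z^*$ and $b=z^*-c$. The same proof therefore gives (5) for every sufficiently small constant step size $\eta>0$. How small it must be depends on the problem data, but not on $x(0)$.

## V. CONCLUSIONS

The finite-time convergence theorem of [1] follows from the single invariant (8). The network enters the proof only through the fact that every cut is crossed within $2B$ steps. The analysis of the recursion uses only that the local surrogates are bounded and nondecreasing, and their ramp shape serves to place the root strictly away from the criticality values.
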